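\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand\Sess{S_\textup{ess}}
\newcommand\sij{\sigma_{ij}}
\newcommand\Settle{\textsc{Settle}}
\newcommand\Raise{\textsc{Raise}}
\newcommand\eps{\varepsilon}
\renewcommand\:{\,{:}\,}

\begin{document}

\title{The cost of finding the fine-block structure of a differential-algebraic equation system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fine blocks of a differential-algebraic equation (DAE) system are found by first solving an assignment problem on its signature matrix. Pryce, Nedialkov and Tan asked whether there is a cheaper route to them, and whether they can speed up the assignment problem.

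We show by a randomised reduction that listing just the $1\times1$ fine blocks is as hard as finding an optimal assignment, up to constant factors in time and input size. On the other hand, small fine blocks can be exploited without being known. For $n$ equations, $m$ finite entries, fine blocks of size at most $b$ and canonical equation offsets at most $\nu$, the whole structural analysis takes deterministic time $O((\nu+1)(m+b^4n\log n))$. The time is $O((\nu+1)m)$ if $b=1$, or if both $b$ and the number of equations containing any one variable are bounded. Further reductions show that linear time under a bound on $\nu$ alone, or on $b$ alone, would give linear expected time for bipartite perfect matching in general.
\end{abstract}

\noindent{\bf Key words.} differential-algebraic equations, structural analysis, linear assignment problem, block-triangular form, linear-time reduction, auction algorithm

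\smallskip
\noindent{\bf AMS subject classifications.} 34A09, 65L80, 65F50, 68Q25, 90C27

\section{Introduction}

In the paper \cite{PNT}, Pryce, Nedialkov and Tan study two block-triangular forms (BTFs) that arise when a differential-algebraic equation system (DAE) is analysed by the {\em $\Sigma$-method} \cite{Pryce}. The {\em coarse} form comes from the sparsity pattern of the signature matrix $\Sigma$. The {\em fine} form comes from that of the System Jacobian. They prove that its blocks are determined by the {\em essential pattern} $\Sess$, the union of all optimal solutions of a linear assignment problem (LAP) on $\Sigma$.

They leave two questions about cost. Can $\Sess$ be found more cheaply than by solving the LAP and computing offsets \cite[\S6.2]{PNT}? And can the block structure be used to solve the LAP faster \cite[\S1]{PNT}? The second question looks circular. Coarse blocks are available before the LAP is solved, but fine blocks, which are often much smaller, are known only afterwards.

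\smallskip
For the first question we give a lower bound in the form of a reduction (Theorem~\ref{th:lower}). An algorithm that lists the $1\times1$ fine blocks of first-order DAEs yields a randomised algorithm that finds an optimal assignment for such DAEs, losing only constant factors in input size and expected time. The same holds for each higher order. The offsets then follow in time proportional to the size $L$ of the differentiated system, as defined in \S\ref{ss:cost}.

For the second question the answer is yes, when the index and the fine blocks are both small. The reason is a structural result, Theorem~\ref{th:small}: as the offsets are increased from zero, some part of a fine block always has no more leading variables left than it has equations. This gives a simple algorithm that takes time $O(L)$ if all fine blocks are $1\times1$, or if they have bounded size and each variable occurs in a bounded number of equations (Theorem~\ref{th:linear}). For bounded structural index, that is a constant multiple of the time needed to read $\Sigma$. Without the bound on occurrences the time is $O(m+n\log n)$, for $n$ equations, $m$ finite entries, and fixed index and block size (Theorem~\ref{th:auction}).

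Theorem~\ref{th:limits} shows how far this can be taken. If either the index or the block size is left unrestricted, the problem is as hard as general bipartite perfect matching.

\smallskip
Earlier uses of BTF to speed up the $\Sigma$-method rely on the coarse blocks. This is so for the procedure in \cite[\S6.2]{PNT}, and for that of Tang, Wu, Qin and Feng \cite{Tang}, whose bound has a term cubic in the size of each coarse block. Our bounds hold even with a single coarse block. For the general LAP with polynomially bounded integer entries, scaling takes time $O(m\sqrt n\log n)$ \cite{GT} and minimum-cost flow takes $m^{1+o(1)}$ \cite{Chen}. A recent preprint \cite{NearLinear} announces near-linear time for minimum-cost flow. What remains at issue is therefore linear time itself, which is why our reductions lose only constants. A unique optimum, which is the case of $1\times1$ fine blocks, is known to make belief propagation converge \cite{BSS}, but the bound on the number of sweeps grows linearly with $n$.

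Several ingredients are borrowed. Increasing the offsets of an overdetermined set of equations is the step used by the Hungarian method \cite{Kuhn} and by Pantelides \cite{Pant}. Matching a row that has only one column left is the Karp--Sipser rule \cite{KS}, well known to find a unique perfect matching of an {\em unweighted} bipartite graph in linear time. The auction in \S\ref{ss:auction} follows Bertsekas \cite{Bert}, and its prices are bounded by an expansion argument of the kind used by Motwani \cite{Mot}. The lower bound uses the isolation argument of Mulmuley, Vazirani and Vazirani \cite{MVV}. It also passes repeatedly to the union of the optimal matchings, an idea from work on parallel algorithms \cite{AV,FGT,GG}.

\smallskip
Section~\ref{sc:defs} fixes notation. Section~\ref{sc:lower} proves the lower bound, and Section~\ref{sc:alg} gives the algorithms. Section~\ref{sc:limits} examines their hypotheses, and gives DAEs that they analyse in linear time but on which Pantelides' algorithm is quadratic. Section~\ref{sc:concl} lists what is left open.

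\section{Structural analysis definitions}\label{sc:defs}

\subsection{Signature matrix, offsets, blocks}

For a DAE with $n$ equations and $n$ variables, $\sij$ is the highest order to which variable $j$ is differentiated in equation $i$, or $-\infty$ if it is absent. An {\sl entry} of $\Sigma=(\sij)$ is a position where $\sij$ is finite, and $S$ is the set of entries. The {\sl order} of $\Sigma$ is $\max\sij$.

A {\sl transversal} $T$ is a set of entries, one in each row and column. We write $T(i)$ for the column it pairs with row $i$. Every matrix considered is assumed to have a transversal. A {\sl highest-value transversal} (HVT) maximises $\sum_i\sigma_{i,T(i)}$.

Integer vectors $c\ge0$ and $d$ are {\sl valid offsets} if $d_j-c_i\ge\sij$ on $S$, with equality on some transversal. The entries where equality holds form the {\sl Jacobian pattern} $S_0(c,d)$. The union of all HVTs is $\Sess$. A pattern with a transversal is {\sl irreducible} if no permutation of rows and columns puts it in BTF with more than one block. We use the following known facts.
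\begin{enumerate}[(F1)]
\item For valid offsets, the transversals contained in $S_0(c,d)$ are exactly the HVTs \cite[Lemma 2.1]{PNT}.
\item There are elementwise smallest valid offsets $c^*,d^*$, called {\sl canonical} \cite[Theorem 3.6]{Pryce}.
\item A pattern is irreducible iff its bipartite row--column graph is connected and each entry lies on a transversal \cite[Theorem 4.3]{PNT}.
\item Put $S_0(c,d)$ in upper BTF with irreducible diagonal blocks. The union of these blocks is $\Sess$, and they do not depend on the valid offsets used \cite[Theorem 4.5, Corollary 4.6]{PNT}.
\end{enumerate}
The blocks in (F4) are the {\sl fine blocks}. The irreducible blocks of $S$ are the {\sl coarse blocks}.

\subsection{Measures of size and cost}\label{ss:cost}

Let row $i$ have $m_i$ entries, let $m=\sum_i m_i$, and let $b$ be the size of the largest fine block. By (F4), $b=1$ iff the HVT is unique. Put
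\[
 \nu=\max_i c_i^*,\qquad N=\sum_i(c_i^*+1),\qquad L=\sum_i(c_i^*+1)m_i .
\]
The structural index of \cite{Pryce} is $\nu$ or $\nu+1$. The {\sl differentiated system} consists of each equation $i$ together with its first $c_i^*$ derivatives. It has $N$ equations and $L$ equation--variable incidences, and
\[ N\le(\nu+1)n,\qquad N\le L\le(\nu+1)m. \]

The input is a list of entries. Time is measured on a word RAM, each $\sij$ occupying $O(1)$ words, and we take $n\ge2$ in bounds involving $\log n$. A {\sl time bound} $\tau(m)$ applies to inputs with at most $m$ entries, and is assumed to have $\tau(m)/m$ nondecreasing and at least 1.

To {\sl analyse} $\Sigma$ means to find a HVT and the canonical offsets. The other objects of \cite{PNT} then cost $O(m)$. The fine blocks, and hence $\Sess$, come from the strong components of the digraph of $S_0(c^*,d^*)$ relative to the HVT \cite{Tarjan}. The lead time of a block is its least $c_i^*$ \cite[Theorem 5.1]{PNT}. The weighted fine-block graph is obtained by bucket-sorting the entries according to their pair of blocks.

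\subsection{Trial offsets}

A {\sl trial vector} is an integer vector $c$ with $0\le c\le c^*$. It always comes with
\[ d_j=\max_i(\sij+c_i), \]
so that $d\le d^*$. Define the nonnegative quantities
\[
 \delta_i=c_i^*-c_i,\quad \eps_j=d_j^*-d_j,\quad
 s_{ij}=d_j-c_i-\sij,\quad s^*_{ij}=d^*_j-c^*_i-\sij .
\]
An entry is {\sl tight} if $s_{ij}=0$. Row $i$ is {\sl final} if $\delta_i=0$, and column $j$ is {\sl final} if $\eps_j=0$. An algorithm can see which entries are tight, but not which rows are final. For each entry,
\begin{equation}\label{eq:slack}
 s^*_{ij}-s_{ij}=\eps_j-\delta_i .
\end{equation}
In particular, for any HVT $T$,
\begin{equation}\label{eq:onT}
 \eps_{T(i)}=\delta_i-s_{i,T(i)}\le\delta_i .
\end{equation}

\begin{lemma}\label{lm:trial}
Let $c$ be a trial vector and $T$ a HVT.
\begin{enumerate}[(i)]
\item If $(i,j)$ is tight and column $j$ is final, then row $i$ is final.
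\item If row $i$ is final, then $(i,T(i))$ is tight and column $T(i)$ is final.
\item If some transversal is tight, then it is a HVT and $(c,d)=(c^*,d^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), equation \eqref{eq:slack} gives $\delta_i=-s^*_{ij}\le0$. Part (ii) follows from \eqref{eq:onT}. In (iii) the offsets are valid, so (F1) and (F2) apply.
\end{proof}

\section{A lower bound for finding fine blocks}\label{sc:lower}

This section shows that any method for finding fine blocks can be turned into one for the LAP. We first reduce the number of entries per column, so that the result applies even to methods meant only for very sparse systems.

\subsection{Splitting the variables}

Call a matrix {\sl thin} if each column has at most three entries. To {\sl split} $\Sigma$, replace each column $j$, having $k$ entries say, by columns $j_1,\ldots,j_k$ that carry one of those entries each. For $u\in1\:k{-}1$ add a {\sl link row} with entries of value 0 in columns $j_u$ and $j_{u+1}$. In the DAE, each occurrence of a variable gets its own copy, and the copies are equated. The result is thin, has the same order, and has at most $3m$ entries.

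\begin{lemma}\label{lm:split}
Restriction to the original entries is a value-preserving bijection from transversals of the split matrix to those of $\Sigma$. Splitting preserves irreducibility of the pattern, and the canonical offsets of the original rows.
\end{lemma}
\begin{proof}
In a transversal, the $k-1$ link rows for column $j$ leave just one copy $j_t$ for an original row. For each $t$ they can do so in exactly one way: link row $u$ takes $j_u$ if $u<t$, and $j_{u+1}$ otherwise. This gives the bijection.

If $S$ is irreducible then every $t$ occurs, by (F3). So every entry of the split pattern is on a transversal. Its graph is still connected, so it is irreducible.

Valid offsets of $\Sigma$ extend to the split matrix by giving the value $d_j$ to all copies and link rows of column $j$. Conversely, take valid offsets and a HVT of the split matrix, with $t$ as above. The link rows give $d_{j_1}\le\cdots\le d_{j_t}\ge\cdots\ge d_{j_k}$, so setting $d_j=d_{j_t}$ gives valid offsets of $\Sigma$. Thus the original rows have the same valid offset vectors in both matrices, and hence the same smallest one.
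\end{proof}

\subsection{From fine blocks to a transversal}

Call an entry {\sl forced} if it is on every HVT, and {\sl optional} if it is on some but not all. An irreducible pattern of size greater than 1 has at least two entries in each row. So by (F4), the forced entries are exactly the $1\times1$ fine blocks.

The next lemma is the key step of the isolation lemma \cite{MVV}.

\begin{lemma}\label{lm:isolate}
Add to the entries of a matrix independent random integers, uniform on $0\:k{-}1$. Then any given entry is optional with probability at most $1/k$.
\end{lemma}
\begin{proof}
We may suppose the entry is on some transversal and off another. Fix the other random values. The best value of a transversal avoiding the entry is then fixed, while the best value of one containing it increases strictly with the entry's value. The two agree for at most one of the $k$ choices.
\end{proof}

\begin{theorem}\label{th:lower}
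Let $h\ge1$. Suppose an algorithm lists the $1\times1$ fine blocks of every thin signature matrix of order at most $h$, with time bound $\tau$. Then a HVT of any signature matrix of order at most $h$ can be found in expected time $O(\tau(9m))$, and its canonical offsets in further time $O(L)$.
\end{theorem}
\begin{proof}
First we show that one call finds both the forced and the optional entries of a matrix. Replace each entry $e=(i,j)$ by a new row $\rho_e$, a new column $\gamma_e$, and three entries
\[ (i,\gamma_e)\text{ of value }\sij,\qquad (\rho_e,\gamma_e)\text{ and }(\rho_e,j)\text{ of value }0. \]
Transversals correspond one to one, with equal values. If $e$ is used, one takes $(i,\gamma_e)$ and $(\rho_e,j)$, and otherwise one takes $(\rho_e,\gamma_e)$. Hence $e$ is forced iff $(\rho_e,j)$ is forced, and $e$ is on no HVT iff $(\rho_e,\gamma_e)$ is forced. Split this matrix and call the algorithm. By Lemma~\ref{lm:split}, a matrix with $a\le m$ entries is thus classified in time
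\begin{equation}\label{eq:call}
 \tau(9a)+O(a)=O\bigl((a/m)\,\tau(9m)\bigr).
\end{equation}

Let $F_0$ and $P_1$ be the forced and the optional entries of $\Sigma$. Regard $P_1$ as a square pattern on the rows and columns that $F_0$ misses. It has a transversal. Any transversal of $P_1$, together with $F_0$, is a transversal within $\Sess$, and so is a HVT by (F1).

For $r=1,2,\ldots$, while $P_r$ is nonempty, give its entries independent uniform values in $\{0,1\}$. Let $F_r$ and $P_{r+1}$ be the forced and optional entries of the resulting matrix. As before, $P_{r+1}$ has a transversal, and any such, together with $F_r$, is a transversal of $P_r$. So when the process stops, $F_0\cup F_1\cup\cdots$ is a HVT of $\Sigma$.

By Lemma~\ref{lm:isolate}, the expected size of $P_{r+1}$ given $P_r$ is at most $|P_r|/2$. The expected total number of entries classified is therefore at most $m+m+m/2+\cdots=3m$. With \eqref{eq:call} this proves the first assertion.

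Given the HVT $T$, run the fixed-point iteration of \cite{Pryce} one row at a time. Start at $c=0$ and keep a list of the rows for which $(i,T(i))$ is not tight. Such a row is not final, by Lemma~\ref{lm:trial}(ii), so we may add 1 to $c_i$. Updating $d$ and the list costs $O(m_i)$, and this happens at most $c_i^*$ times for row $i$. When the list is empty, $c=c^*$ by Lemma~\ref{lm:trial}(iii).
\end{proof}

In particular, a linear-time method for $\Sess$ on first-order DAEs would find a perfect matching, in any bipartite graph that has one, in linear expected time.

\section{Exploiting fine blocks without knowing them}\label{sc:alg}

In this section, \S\ref{ss:moves} describes two moves that build up a HVT and the canonical offsets together, and \S\ref{ss:small} proves that a move on at most $b$ open rows is always available. The last two subsections show how to find one. Throughout, $T$ is a fixed HVT, used only in the proofs.

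\subsection{Settling and raising}\label{ss:moves}

A {\sl state} consists of a trial vector $c$, some {\sl settled} rows and columns, and a matching $M$, such that:
\begin{enumerate}[(a)]
\item $M$ pairs the settled rows one to one with the settled columns, along tight entries;
\item every tight entry of a settled row lies in a settled column.
\end{enumerate}
Other rows and columns are {\sl open}. The {\sl list} $\Gamma(i)$ of an open row is the set of open columns in which it has a tight entry. For a set $U$ of open rows, $\Gamma(U)$ is the union of their lists.

We start with $c=0$ and everything open. Once everything is settled, $M$ is a HVT and $c=c^*$, by Lemma~\ref{lm:trial}(iii). The moves are as follows.

\begin{description}
\item[$\Settle(U)$.] This applies to a nonempty set $U$ of open rows, given a one-to-one matching of $U$ onto $\Gamma(U)$ along tight entries. Declare $U$ and $\Gamma(U)$ settled, and add the matching to $M$.
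\item[$\Raise(r)$.] This applies to an open row $r$ that is not final. Let $R$ be the smallest set of rows containing $r$ such that, whenever a row of $R$ has a tight entry in a settled column, that column's partner in $M$ is in $R$. Let $Y$ be the set of all columns in which rows of $R$ have tight entries. Add 1 to $c_i$ for $i\in R$, declare $R$ and $Y$ open, and remove their pairs from $M$.
\end{description}

\begin{lemma}\label{lm:final}
In any state:
\begin{enumerate}[(i)]
\item a settled row is final iff its partner in $M$ is final;
\item an open final row $i$ has $T(i)\in\Gamma(i)$.
\end{enumerate}
In particular, an open row with an empty list is not final.
\end{lemma}
\begin{proof}
Let $I$ and $J$ be the sets of settled final rows and of settled final columns. By Lemma~\ref{lm:trial}(ii) and (b), $T$ maps $I$ injectively into $J$. By Lemma~\ref{lm:trial}(i) and (a), $M$ maps $J$ injectively into $I$. Both maps are therefore bijections, which gives (i).

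If $i$ is open and final, then $T(i)$ is final and lies outside $T(I)=J$, so it is open. The entry $(i,T(i))$ is tight by Lemma~\ref{lm:trial}(ii).
\end{proof}

A {\sl life} of row $i$ is a maximal period in which $c_i$ is constant. A life of column $j$ is defined likewise from $d_j$.

\begin{lemma}\label{lm:moves}
Each move takes a state to a state. In any sequence of moves from the initial state:
\begin{enumerate}[(i)]
\item the rows have at most $N$ lives in total, and so do the columns;
\item within one life of a row, its list can only shrink;
\item when an open row is settled or raised, every column in its list is settled or starts a new life;
\item performing the moves and maintaining the lists takes time $O(L)$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly \Settle\ preserves (a) and (b). Consider $\Raise(r)$. A non-final row has tight entries only in non-final columns, by Lemma~\ref{lm:trial}(i). If such a column is settled, its partner is non-final, by Lemma~\ref{lm:final}(i). By induction no row of $R$ is final, so the new $c$ is a trial vector.

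As the data are integers, $d_j$ increases by 1 for $j\in Y$ and is unchanged otherwise. Hence a row outside $R$ loses its tight entries in $Y$, keeps its other tight entries, and gains none. By the definitions of $R$ and $Y$, a pair of $M$ has its row in $R$ iff it has its column in $Y$. So (a) and (b) hold for the remaining pairs. This description also proves (ii) and (iii), and shows that every life starts open.

Row $i$ has at most $c_i^*+1$ lives. So does column $T(i)$, by \eqref{eq:onT} at $c=0$. This proves (i).

For (iv), build the list of row $i$ at the start of each life, in time $O(m_i)$. Link each list element to its column, so that when the column is settled or starts a new life, its elements are deleted in constant time each. Finding $R$ and $Y$ takes time $O(\sum_{i\in R}m_i)$, which we charge to the new lives of these rows. A row is settled at most once per life. The total is $O(\sum_i(c_i^*+1)m_i)$.
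\end{proof}

\subsection{A small set is always exposed}\label{ss:small}

When $c\ne c^*$, the tight entries need not resemble the Jacobian pattern. They can even contain an arbitrary pattern as a direct summand, as Example~\ref{ex:hidden} will show. The following result says that the fine blocks nevertheless show through, on the rows that are furthest from final.

\begin{theorem}\label{th:small}
In any state that has an open row, there is a nonempty set $U$ of open rows, all in one fine block, with
\[ |\Gamma(U)|\le|U|\le b. \]
\end{theorem}
\begin{proof}
Let $\delta=\max_i\delta_i$ and $X=\{\,i\mid\delta_i=\delta\,\}$. By \eqref{eq:onT}, $\eps_j\le\delta$ for every $j$. Take a tight entry $(i,j)$ with $i\in X$, and let $i'=T^{-1}(j)$. Then \eqref{eq:slack} gives $0\le s^*_{ij}=\eps_j-\delta\le0$. So $\eps_j=\delta$, and \eqref{eq:onT} gives $\delta=\delta_{i'}-s_{i'j}$. Hence
\begin{equation}\label{eq:top}
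 (i,j)\in S_0(c^*,d^*),\qquad \eps_j=\delta,\qquad i'\in X,\qquad (i',j)\text{ is tight}.
\end{equation}

We claim that $X$ contains an open row. Suppose not. Then $\delta>0$, since otherwise $X$ contains every row. The matching $M$ pairs $X$ with $|X|$ columns along tight entries. By \eqref{eq:top} these columns are all of $T(X)$, and each has $\eps_j=\delta$. So an entry with $i\notin X$ and $j\in T(X)$ has
\[ s^*_{ij}=s_{ij}+\delta-\delta_i\ge1. \]
Subtract 1 from $c^*$ on $X$ and from $d^*$ on $T(X)$. All the offset inequalities survive, with equality on $T$. The new row offsets are nonnegative, since $c_i^*\ge\delta\ge1$ on $X$. This contradicts (F2) and proves the claim.

Put $S_0(c^*,d^*)$ in upper BTF as in (F4). Take the last block that contains an open row of $X$, and let $U$ be the set of open rows of $X$ in it. Let $i\in U$, $j\in\Gamma(i)$ and $i'=T^{-1}(j)$. By \eqref{eq:top}, $i'$ is in $X$ and has a tight entry in the open column $j$, so $i'$ is open by (b). Also by \eqref{eq:top}, column $j$ is in the block of $i$ or a later one. Row $i'$ is in the same block as column $j$, because $T\subseteq\Sess$. By the choice of block, $i'\in U$. Thus $\Gamma(U)\subseteq T(U)$.
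\end{proof}

\subsection{The linear-time cases}

Given a parameter $\beta\ge1$, call a row {\sl active} if it is open and $|\Gamma(i)|\le\beta$. If $\beta\ge b$, all rows of the set in Theorem~\ref{th:small} are active.

\begin{theorem}\label{th:linear}
A deterministic algorithm analyses $\Sigma$ in time $O(L)$, and hence $O((\nu+1)m)$, in each of these cases:
\begin{enumerate}[(i)]
\item $b=1$;
\item $b\le\beta$ and each column has at most $\Delta$ entries, for fixed $\beta$ and $\Delta$ on which the implied constant depends.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Keep track of the open rows with $|\Gamma(i)|\le1$. By Theorem~\ref{th:small} there is one as long as any row is open. If its list has one column, settle the row. If its list is empty, raise it, as Lemma~\ref{lm:final} permits. Lemma~\ref{lm:moves} bounds the time.

(ii) Call two active rows adjacent if their lists meet. Each has at most $\beta\Delta$ neighbours. Put a row in a queue when it becomes active, which may be at the start of a life, and whenever its list shrinks thereafter. There are at most $(\beta+1)N$ insertions.

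On taking an active row $i$ from the queue, raise it if its list is empty. Otherwise examine all connected sets of at most $\beta$ active rows that contain $i$, and apply \Settle\ to one of them if possible. This search takes time depending only on $\beta$ and $\Delta$.

Suppose the queue empties while some row is open. Within the set given by Theorem~\ref{th:small}, choose a minimal nonempty $U$ with $|\Gamma(U)|\le|U|$. By minimality $U$ is connected. If $|U|=1$, its row has a list of size 0 or 1. If $|U|>1$, each nonempty proper subset $V$ has $|\Gamma(V)|>|V|$. Then $|\Gamma(U)|=|U|$, and Hall's theorem matches $U$ onto $\Gamma(U)$.

Consider the row of $U$ taken from the queue last. At that time every row of $U$ was in its present life and had its present list, since any later change would have queued it again. So that row would have been raised or settled, a contradiction.
\end{proof}

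\subsection{Variables that occur in many equations}\label{ss:auction}

When columns have many entries, the search above is too slow. We replace it by $q=\beta+1$ partial matchings, called {\sl layers}, in which each active row may go unmatched at most once. Any $\beta$ rows are then all matched in some layer, where the set of Theorem~\ref{th:small} is easy to recognise. The layers are maintained by an auction.

For each layer $t\in1\:q$, an open column $j$ has a {\sl slot} $[j,t]$ and an active row $i$ has a {\sl bidder} $\langle i,t\rangle$. An active row also has one {\sl spare slot}. The {\sl options} of $\langle i,t\rangle$ are the slots $[j,t]$ with $j\in\Gamma(i)$, and the spare slot of row $i$. Each slot has an integer {\sl price} and at most one holder. Each bidder holds at most one slot.

The slots and bidders of a row or column are removed when it is settled or its life ends. Each life uses fresh ones. A new slot has price 0 and no holder. Put
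\[ \Pi=q\bigl(\lfloor\log_2((q+1)n)\rfloor+1\bigr). \]

A bidder is put in a queue when it is created, when it loses its slot, and when the list of its row shrinks. While the queue is nonempty, take a bidder $\langle i,t\rangle$ from it. If that bidder still exists, process it as follows.
\begin{enumerate}[1.]
\item {\sl Bid.} If it holds no slot, find a cheapest option. If the price is at least $\Pi$, perform $\Raise(i)$ and omit step 2. Otherwise take that slot, displacing any holder, and add 1 to its price.
\item {\sl Test.} If it now holds a column slot, start from $V=\{i\}$ and repeatedly add to $V$ the row whose bidder holds $[j,t]$, for each $j\in\Gamma(V)$. Give up if such a slot has no holder or if $|V|$ exceeds $\beta$. Otherwise, when $V$ stops growing, perform $\Settle(V)$.
\end{enumerate}
In a successful test, each slot $[j,t]$ with $j\in\Gamma(V)$ is held by a row of $V$, and each row of $V$ holds one such slot. This is the matching that \Settle\ needs. The next lemma justifies the other move.

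\begin{lemma}\label{lm:price}
Step 1 never raises a final row.
\end{lemma}
\begin{proof}
Assume inductively that all earlier moves were legitimate. Two invariants hold.
\begin{enumerate}[(A)]
\item Every slot of positive price has a holder.
\item If a bidder holds a slot of price $p$, all its options have price at least $p-1$.
\end{enumerate}
For (A), a displaced holder is replaced at once. When a bidder is removed, so are all its options, by Lemma~\ref{lm:moves}(iii). Statement (B) is true just after the bid. While the bidder keeps the slot, that slot's price is constant and other prices do not fall. It gains no options, by Lemma~\ref{lm:moves}(ii).

Call a slot final if it belongs to a final column or is the spare slot of a final row. By Lemma~\ref{lm:trial}(i), a holder of a final slot belongs to a final row. At a given moment, let $a_k$ be the number of final slots with price at least $k$.

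Let $k\ge1$. By (A), these $a_k$ slots have $a_k$ distinct holders $\langle i,t\rangle$, all from open final rows. By Lemma~\ref{lm:final}(ii), each has the option $[T(i),t]$. These options are distinct, and are final by Lemma~\ref{lm:trial}(ii). The holders come from at least $a_k/q$ rows, whose spare slots are further final options. By (B), all these options have price at least $k-1$. Hence
\[ a_{k-1}\ge(1+1/q)\,a_k . \]
Since $a_0\le(q+1)n$ and $(1+1/q)^q\ge2$, we get $a_\Pi\le(q+1)n\,2^{-\Pi/q}<1$. So the spare slot of a final row always costs less than $\Pi$.
\end{proof}

\begin{lemma}\label{lm:complete}
If $\beta\ge b$, then every row is settled when the queue is empty.
\end{lemma}
\begin{proof}
Suppose not, and take $U$ from Theorem~\ref{th:small}. Its rows are active. All their bidders hold slots, since the queue is empty. At most $|U|<q$ of these slots are spare. So there is a layer $t$ in which every row of $U$ holds a column slot. As $|\Gamma(U)|\le|U|$, these are all the slots $[j,t]$ with $j\in\Gamma(U)$.

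Among the bidders $\langle i,t\rangle$ with $i\in U$, consider the one processed last. When it reached step 2, all of them had their present slots and lists, since any later change would have queued one of them again. Its test therefore stayed inside $U$ and found every slot held. The test succeeded, so the bidder was removed, a contradiction.
\end{proof}

\begin{theorem}\label{th:auction}
A deterministic algorithm, given neither $b$ nor $\nu$, analyses any signature matrix in time
\[ O(L+b^4N\log n),\qquad\text{and hence}\qquad O\bigl((\nu+1)(m+b^4n\log n)\bigr). \]
\end{theorem}
\begin{proof}
Fix $\beta\le2n$, so that $\Pi=O(\beta\log n)$. By Lemma~\ref{lm:moves}(i), at most $(q+1)N$ slots and $qN$ bidders are created. Each slot is taken at most $\Pi$ times. The list of an active row shrinks at most $\beta$ times per life. This also accounts for each surviving bidder that loses a slot through its removal. So the number of queue insertions is at most
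\[ qN+\Pi(q+1)N+q\beta N=O(\beta^2N\log n). \]
A bid costs $O(\beta)$ and a test costs $O(\beta^2)$. Apart from the moves themselves, the auction thus ends in time $O(\beta^4N\log n)$.

Run it for $\beta=1,2,4,\ldots$ until all rows are settled. Each run continues from the current state, with fresh slots and bidders. Lemma~\ref{lm:price} holds for every $\beta$, and by Lemma~\ref{lm:complete} the last run has $\beta<2b$. The auction costs sum geometrically to $O(b^4N\log n)$. All the moves together cost $O(L)$, by Lemma~\ref{lm:moves}(iv).
\end{proof}

\section{Limits of the improvement}\label{sc:limits}

This section shows what it would take to remove either hypothesis, and why a standard method does not already achieve the bounds above.

\subsection{Small index alone, or small blocks alone}

By Theorem~\ref{th:linear}, thin matrices with bounded $\nu$ and $b$ can be analysed in linear time. Each part of the next theorem keeps thinness and gives one of the two parameters its least possible value.

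\begin{theorem}\label{th:limits}
Suppose an algorithm with time bound $\tau$ analyses all thin signature matrices in one of the following classes.
\begin{enumerate}[(i)]
\item Order $0$ and one fine block, so that $\nu=0$ and $\Sess=S$. Then a transversal of any pattern that has one can be found in time $O(\tau(12m))$.
\item $b=1$, with unrestricted order. Then a HVT of any signature matrix can be found in expected time $O(\tau(3m))$.
\item $b=1$ and order at most $1$. Then single-source shortest paths can be found in time $O(\tau(9(k+e)))$ in any digraph with $k$ vertices, $e$ edges, edge lengths in $\{-1,0,1\}$, and all cycles of positive length.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let the pattern have a transversal $T$. Border it with a full row 0 and a full column 0, giving at most $4m$ entries and a connected graph. Every entry is now on a transversal. Indeed $T\cup\{(0,0)\}$ is one, and another comes from $T$ on replacing any $(i,T(i))$ by $(i,0)$ and $(0,T(i))$. An original entry $(i,j)\notin T$ lies on the transversal made of $(i,j)$, $(0,T(i))$, $(T^{-1}(j),0)$ and the entries of $T$ in the other rows.

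By (F3) the bordered pattern is irreducible. Give every entry the value 0 and split. By Lemma~\ref{lm:split} the result is in the class, and a HVT of it gives a transversal of the bordered pattern. At least $n-1$ entries of this are original. One augmenting-path search, in time $O(m)$, turns them into a transversal of the given pattern.

(ii) Multiply $\Sigma$ by $2mn$ and add independent integers uniform on $0\:2m{-}1$. The additions total less than $2mn$ on a transversal, so any HVT of the result is a HVT of $\Sigma$. By Lemma~\ref{lm:isolate}, with probability at least $1/2$ no entry is optional. The HVT is then unique, and remains so after splitting. Run the algorithm on the split matrix for at most $\tau(3m)$ steps, and check its output by (F1) in linear time. Repeat on failure. The expected number of trials is at most 2.

(iii) Give each vertex $v$ a row and a column, with $\sigma_{vv}=1$. For an edge $u\to v$ of length $\ell\in\{0,1\}$, put $\sigma_{uv}=1-\ell$. For an edge of length $-1$, add an index $a$ with $\sigma_{aa}=0$ and $\sigma_{ua}=\sigma_{av}=1$.

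Each transversal other than the diagonal corresponds to a nonempty family of disjoint cycles. Its value falls short of the diagonal's by their total length. So the diagonal is the only HVT. Split the matrix and apply the algorithm, obtaining $c^*$ by Lemma~\ref{lm:split}.

The offset inequalities give $\ell+c_v^*-c_u^*\ge0$ on every edge $u\to v$. One valid choice of offsets takes $-c_v$ to be the least length of a possibly empty path ending at $v$, and $c_a=c_u+1$. Hence $0\le c^*_v<k$. The lengths $\ell+c_v^*-c_u^*$ are therefore nonnegative integers, with the same shortest paths and with finite distances at most $2k$. Dijkstra's algorithm with buckets \cite{Dial} finishes in time $O(k+e)$.
\end{proof}

To our knowledge, none of the three target problems has a known linear-time algorithm. Part (i) also shows that being told $\Sess$ for the matrix at hand need not make its LAP easier. Theorem~\ref{th:lower} gets its strength from applying the algorithm to other matrices as well.

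\subsection{A hidden matching problem}

\begin{example}\label{ex:hidden}
Let $H$ be any $k\times k$ matrix of zeros and ones whose pattern has a transversal. Consider the first-order DAE, with $i,j\in1\:k$,
\begin{align*}
 0=A_i&=y_i-\textstyle\sum_jH_{ij}x_j', & 0=C&=z'-\textstyle\sum_iy_i', & 0=E&=w'-z,\\
 0=B_j&=x_j-v, & 0=D&=v'-w.
\end{align*}
The table gives a transversal and valid offsets.
\[
\begin{array}{r|ccccc}
 \text{equation} & C & A_i & B_j & D & E\\
 \text{variable} & z & y_i & x_j & v & w\\\hline
 c & 0&1&2&1&0\\
 d & 1&1&2&2&1
\end{array}
\]
Starting from $c_C\ge0$, the offset inequalities force each of these values as a lower bound in turn, so they are canonical. The Jacobian pattern consists of all entries except $(E,z)$. In the order shown, the Jacobian is upper triangular with unit diagonal. Thus the $\Sigma$-method succeeds, with $b=1$ and $\nu=2$. Theorem~\ref{th:linear}(i) analyses this DAE in time $O(m)$, whatever $H$ is.

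The entry $(E,z)$ makes the digraph of $S$ strongly connected. So there is one coarse block, and the decompositions in \cite[\S6.2]{PNT} and \cite{Tang} do not reduce the LAP. At $c=0$ the tight entries are those of value 1, and $H$ is a direct summand of their pattern. Any method that begins with a maximum matching of the highest derivatives must therefore find a transversal of the arbitrary matrix $H$, although no entry of $H$ is on the HVT.

For a definite bound, take Pantelides' algorithm \cite{Pant} with the rows $A_i$ first and indices scanned in increasing order. Its search takes an unmatched column of the current row if there is one, and otherwise proceeds depth first. Marks are cleared for each new equation. Let $k=3p$, and let the rows of $H$ have ones in these columns:
\[
\begin{array}{lll}
 \text{row }1\colon\ \{1\}, & \text{row }i\colon\ \{i-1,\,i\} & (i\in2\:p),\\
 \text{row }p{+}2t{-}1\colon\ \{p{+}2t{-}1,\,p{+}2t\},\quad & \text{row }p{+}2t\colon\ \{p,\,p{+}2t{-}1\} & (t\in1\:p).
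\end{array}
\]
Each row $i\le p$ takes column $i$, and row $p+2t-1$ takes column $p+2t-1$. Row $p+2t$ then finds both its columns matched. It searches all of rows $p,\ldots,1$ in vain before trying its second column. This takes $\Omega(p^2)=\Omega(n^2)$ steps in total, while $m=O(n)$.
\end{example}

\subsection{Caveats}

Theorems~\ref{th:lower} and \ref{th:limits} are relative lower bounds. They do not prove that any of these problems needs superlinear time. The bound in Theorem~\ref{th:lower} is on finding the HVT, and the extra $O(L)$ for the offsets can dominate when the index is large.

The quadratic bound in Example~\ref{ex:hidden} concerns the search rule stated there. Other matching heuristics handle that particular $H$ quickly. Also, Theorem~\ref{th:auction} depends on the largest fine block, so one large block makes it worse than the general bounds. We report no numerical experiments.

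\section{Conclusion}\label{sc:concl}

\subsection{Consequences for structural analysis}

In the worst case over DAEs of a given positive order, a direct method for $\Sess$ cannot beat the best randomised method for finding a HVT by more than constant factors. The gain from fine blocks comes instead while the LAP is being solved. When both they and the index are small, settling and raising exploits them with no prior decomposition.

Both moves keep $c\le c^*$ whatever the block sizes. So the cheap rules of Theorem~\ref{th:linear}(i) can be tried on any DAE. They either complete the analysis or stop with a lower bound on the canonical offsets.

\subsection{Open questions}

For fixed $\nu$ and fixed $b>1$, Theorem~\ref{th:auction} gives time $O(m+n\log n)$. We have removed the term $n\log n$ only when the columns have boundedly many entries, and do not know whether it can be removed in general. We also do not know whether Theorem~\ref{th:lower} has a deterministic version with constant overhead, or whether its term $O(L)$ can be avoided.

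\end{document}
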